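# On Universal Sequential Classification of Quantum Sources: Basis-Free Instance Optimality Holds Exactly for Qubits

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study binary classification of a stream of copies of one of two unknown, distinct, full-rank states on $\mathbb C^d$. Each state also supplies a training stream, at $\alpha$ copies per testing copy. The classifier may use arbitrary collective and adaptive measurements. For every pair of states, it must be consistent and have expected stopping time at most $n$. For classical sources, a single test attains the best error exponent at every pair. We determine when this instance optimality survives. The best exponent at a given pair is the log-Euclidean Rényi divergence of order $\frac{\alpha}{1+\alpha}$, but for every $d\ge2$, any one classifier attains it only on a set of measure zero. We therefore consider basis-free guarantees, which are unchanged when both states are rotated together. An instance-optimal basis-free classifier exists if and only if $d=2$. For qubits, we give an explicit optimal test based on five total spins, and a single-letter formula for its exponent. The impossibility results rest on a polynomial filter that strictly improves a test wherever its exponent is differentiable, unless the gradient satisfies an algebraic identity.

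## I. INTRODUCTION

Sequential sampling removes the trade-off between the two error exponents in a test of two known distributions [1]. In classification, the distributions are known only through training sequences [2]. Hsu, Li and Wang [3] showed that the trade-off still disappears when the expected stopping time is required to be at most $n$ for every pair of distributions. Their type matching test attains the Rényi divergence of order $\frac{\alpha}{1+\alpha}$ at every pair. No consistent test obeying the constraint does better at any pair, even if it is designed for that pair. Li and Wang [4] developed this instance optimality for other sampling models. We ask whether it is a general feature of sequential classification, or whether it depends on the data being classical.

For quantum sources, sequential error exponents are known for two specified states [5], [6], and for certain composite hypotheses under adaptive measurements [7]. Classification from training copies has been studied under Bayesian and local asymptotic criteria [8], [9]. It is also known that one test may be unable to attain the Stein exponents of two alternatives at once [10].

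The closest result is due to Ferrezuelo-Oteo, Vazquez-Vilar and Koch [11]; see also Hayashi and Cheng [12]. They test a known state, other than the maximally mixed one, against an unknown alternative. Every test misses the relative entropy at some alternative. On the other hand, a best unitarily invariant guarantee exists in every dimension, and it is Keyl's rate function.

These results do not settle classification. The converse in [11] rotates the alternative while fixing the null state, and a classifier can detect such a rotation from its training data. The training streams act as a reference frame, whose own large deviations enter the exponent.

We resolve the question for full-rank states, in every finite dimension and for every $\alpha>0$. First, the best exponent at a given pair is a log-Euclidean Rényi divergence. This part combines the ideas of [3] with those of the quantum Sanov theorem [13]. We then prove that every classifier falls short of this value at *almost every* pair.

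Second, for qubits, instance optimality returns when guarantees are basis-free. We construct the Sequential Spin Matching Test (SSMT) and compute its exponent. To confirm one class, it measures the testing copies jointly with the training copies of the *other* class.

Finally, in every dimension $d\ge3$, no instance-optimal classifier exists even for basis-free guarantees. This dependence on dimension has no counterpart in [3] or [11].

*Notation:* Logarithms are natural. An effect is an operator $0\le\Lambda\le I$. We write $S$ for von Neumann entropy, $\|\cdot\|_2$ for the Hilbert–Schmidt norm, and $\{A\}'$ for the set of matrices commuting with $A$. For a state $\sigma$ and a positive definite $\rho$, possibly unnormalized, $D(\sigma\|\rho)=\operatorname{Tr}\sigma(\log\sigma-\log\rho)$.

## II. PROBLEM FORMULATION

Fix $d\ge2$ and $\alpha>0$. Let $\mathcal P$ be the set of pairs $P=(\rho_0,\rho_1)$ of distinct full-rank states on $\mathbb C^d$, equipped with Lebesgue measure. Under hypothesis $\theta\in\{0,1\}$, the testing stream $X$ consists of copies of $\rho_\theta$. The training stream $T_i$ consists of copies of $\rho_i$. By time $k$, the classifier has received $k$ testing copies and $N_k=\lceil\alpha k\rceil$ copies from each training stream.

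*Definition 1 (Sequential Classification Test):* At each time, a test applies a quantum instrument to its memory and the new copies. It then either continues or stops with a decision. The stopping time is $\tau$ and the decision is $\delta\in\{0,1\}$. The quantum memory is unrestricted.

*Definition 2 (Admissible Family and Error Exponents):* A family of tests $\{\Phi_n\}$ is admissible if, for every $P\in\mathcal P$ and both values of $\theta$, it satisfies $\mathbb E_\theta[\tau]\le n$ and $\mathbb P_\theta\{\delta\ne\theta\}\to0$. Its error exponents are
$$e_\theta(P)=\liminf_{n\to\infty}-\tfrac1n\log\mathbb P_\theta\{\delta\neq\theta\}.$$

*Definition 3 (Instance Optimality):* Let $G$ be the trivial group $1$ or the unitary group $U=U(d)$, acting by simultaneous conjugation. Put
$$e_0^G(P)=\inf_{u\in G}e_0(uPu^\dagger),\qquad E^G(P)=\sup e_0^G(P),$$
where the supremum is over admissible families. A family is *instance-optimal* if $e_0=E^1$ on $\mathcal P$. It is *basis-free instance-optimal* if $e_0^U=E^U$ on $\mathcal P$.

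The family in the supremum may depend on $P$, and no symmetry is imposed on the tests. Statements about $e_1$ follow by exchanging the labels.

## III. PRELIMINARIES

*Definition 4 (Log-Euclidean Rényi Divergence):* The divergence of order $\frac{\alpha}{1+\alpha}$ is
$$D^\flat_\alpha(P)=\min_\sigma\{D(\sigma\|\rho_0)+\alpha D(\sigma\|\rho_1)\}=-(1+\alpha)\log\operatorname{Tr}\exp\frac{\log\rho_0+\alpha\log\rho_1}{1+\alpha}.$$
For commuting states, it is the exponent found in [3].

*Definition 5 (Basis-Free Exponent):* For Hermitian $H$, let $\rho_{i,H}=e^{-H/2}\rho_ie^{-H/2}$ and $L_i=L_i(H)=H+\log\rho_{i,H}$. Define
$$\Theta_\alpha(P)=\inf_H\Big\{-\alpha\log\operatorname{Tr}e^{L_0}-(1+\alpha)\log\operatorname{Tr}\exp\frac{L_0+\alpha L_1}{1+\alpha}\Big\}.\tag{1}$$

The choice $H=0$ gives $\Theta_\alpha\le D^\flat_\alpha$. By operator monotonicity of the logarithm, $\log\lambda_{\min}(\rho_i)\le L_i\le0$, and $\rho_i'\le e^\epsilon\rho_i$ implies $L_i'\le L_i+\epsilon$. Hence $\Theta_\alpha$ is finite and continuous.

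### A. Fixed-Length Tests

For a triple $Q=(\sigma_X,\sigma_0,\sigma_1)$, write $Q^n=\sigma_X^{\otimes n}\otimes\sigma_0^{\otimes N_n}\otimes\sigma_1^{\otimes N_n}$. A pair $P$ is identified with the triple $(\rho_0,\rho_0,\rho_1)$. Call the copies in $X\cup T_0$ *group 0*, and those in $T_1$ *group 1*. Set
$$\Sigma=(\Sigma_0,\Sigma_1)=(\sigma_X+\alpha\sigma_0,\ \alpha\sigma_1),\qquad M=\Sigma_0+\Sigma_1,$$
$$\Delta(Q\|P)=D(\sigma_X\|\rho_0)+\alpha D(\sigma_0\|\rho_0)+\alpha D(\sigma_1\|\rho_1).$$

Let $\mathcal Q$ be the compact set of triples of states of the form $(\sigma,\omega,\sigma)$. Hypothesis 1 corresponds to the dense subset $\mathcal Q^\circ$ on which $\sigma,\omega$ are distinct and of full rank. Such a triple is *irreducible* if $\sigma,\omega$ have no common nontrivial invariant subspace.

For a sequence $\Lambda=(\Lambda_n)$ of effects, define
$$\varphi_\Lambda(P)=\limsup_{n\to\infty}\tfrac1n\log\operatorname{Tr}\Lambda_nP^n$$
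on all pairs of positive definite matrices. This function is *homogeneous*, meaning that scaling $\rho_i$ by $c_i$ adds $(1+\alpha)\log c_0+\alpha\log c_1$.

If $\rho_i'\le e^\epsilon\rho_i$, then $P'^n\le e^{\epsilon(n+2N_n)}P^n$. The functions under the limit superior are therefore uniformly Lipschitz on compact sets. So whenever $\varphi_\Lambda$ is finite, it is locally Lipschitz, and
$$\operatorname{Tr}\Lambda_nP^n\le e^{n\varphi_\Lambda(P)+o(n)}\quad\text{uniformly on compact sets.}\tag{2}$$

We say that $\Lambda$ *confirms* $Q$ if $\operatorname{Tr}\Lambda_nQ^n\to1$. In that case $\varphi_\Lambda$ is finite. Let $R^G(Q,P)$ be the supremum of $-\varphi_\Lambda(P)$ over $G$-invariant sequences that confirm $Q$. The quantum Stein lemma [14], applied to each stream, and data processing give
$$R^1(Q,P)=\Delta(Q\|P).\tag{3}$$

### B. Collective Measurements

*Polynomial observables.* Fix a basis of Hermitian matrices $Z$ of norm at most one. Let $Z^{(i)}$ be $\frac1n$ times the sum of $Z$ over the copies in group $i$.

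Let $p(A_0,A_1)$ be a polynomial in the entries of two matrices that is real on Hermitian pairs. Write it in the coordinates $\operatorname{Tr}ZA_i$, substitute $Z^{(i)}$, and symmetrize each product. The resulting operators $Y_n(p)$ are Hermitian and uniformly bounded. They are $G$-invariant if $p$ is.

In a product state, a product of $L$ centered averages has expectation $O(n^{-L/2})$. Hence, uniformly in $Q$,
$$\operatorname{Tr}Q^n\big(Y_n(p)-p(\Sigma)\big)^4=O(n^{-2}).\tag{4}$$
The same holds for polynomials in averages over the individual streams.

*Young diagrams.* For $Q=(\sigma,\omega,\sigma)\in\mathcal Q^\circ$, put
$$\bar\sigma=\frac{\sigma+\alpha\omega}{1+\alpha},\qquad\chi(Q)=(1+\alpha)S(\bar\sigma)-S(\sigma)-\alpha S(\omega).$$
The Schur–Weyl projectors of $X$, $T_0$ and $X\cup T_0$ commute with one another and with every $P^n$. They are also $U$-invariant.

Under $Q^n$, the three normalized Young diagrams converge in probability to the spectra of $\sigma$, $\omega$ and $\bar\sigma$. For the first two, this is [15]. For the third, apply (4) to $p=\operatorname{Tr}A_0^k$, whose observable acts on the diagram $\lambda$ as $\sum_j(\lambda_j/n)^k+O(1/n)$.

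Let $\Pi_n$ project onto diagrams within $o(1)$ of these spectra, with the tolerance large enough that $\Pi$ confirms $Q$. We use two standard bounds [16]. On $N$ copies, a diagram whose normalization has entropy $h$ has a projector of rank at most $e^{Nh+O(\log N)}$. On its range, the $N$th tensor power of any state has norm at most $e^{-Nh}$. Apply the first bound to $X$ and $T_0$, and the second to $X\cup T_0$. This gives
$$\varphi_\Pi(\bar\sigma,\sigma)\le-\chi(Q).\tag{5}$$

*Keyl's estimator.* There is a consistent covariant state estimator which, on copies of a full-rank $\rho$, satisfies a large deviation principle with rate
$$K(\sigma\|\rho)=\sum_ks_k\log(s_k/b_k);$$
see [17, Thm. 3.2] and [12, Prop. 3.4]. Here $s_1\ge\dots\ge s_d$ are the eigenvalues of $\sigma$. The number $b_k$ is the ratio of the $k$th to the $(k-1)$th leading principal minor of $\rho$, in the corresponding eigenbasis of $\sigma$. The rate is continuous in $\sigma$ and vanishes only at $\sigma=\rho$.

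Define $\Delta_K$ like $\Delta$, with $K$ in place of $D$. Accepting when the three estimates lie within a slowly vanishing distance of the orbit of $Q$ gives
$$R^U(Q,P)\ge\min_u\Delta_K(uQu^\dagger\|P).\tag{6}$$

## IV. MAIN RESULTS

The converse parts are proved in Section V, and the achievability parts in Appendix B.

### A. Unrestricted Guarantees

*Theorem 1:* Let $d\ge2$ and $\alpha>0$.

1. For every $P\in\mathcal P$, $E^1(P)=D^\flat_\alpha(P)$. Some admissible family, depending on $P$, attains this value and the corresponding optimum of $e_1(P)$ together.
2. Every admissible family satisfies $e_0(P)<D^\flat_\alpha(P)$ for almost every $P\in\mathcal P$.

Thus the two error types do not compete at a given pair, but different pairs do.

### B. Basis-Free Guarantees

*Definition 6 (Sequential Spin Matching Test):* Let $d=2$. SSMT runs independent rounds of $n-1$ time slots until it stops.

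1. In the first $\lceil\sqrt n\rceil$ slots, estimate the Bloch vectors of the three streams by Pauli measurements along a uniformly random frame. The *candidate* is the class whose estimate is nearer to that of the testing stream.
2. Let $m=n-1-\lceil\sqrt n\rceil-\lceil2/\alpha\rceil$. Take a set $X$ of $m$ fresh testing copies, a set $C$ of $N_m$ fresh copies of the candidate class, and a set $O$ of $N_m$ fresh copies of the other class.
3. For a set $\mathcal S$ of copies, let $Y_{\mathcal S}=m^{-2}\sum_{a=1}^3\big(\sum_{s\in\mathcal S}Z_{a,s}\big)^2$, where $Z_{a,s}$ is the $a$th Pauli matrix on copy $s$. Measure the commuting observables $Y_X,Y_O,Y_C,Y_{XO},Y_{XOC}$, where juxtaposition denotes union.
4. Stop and declare the candidate if
$$|Y_C-\alpha^2Y_X|+|Y_{XOC}-(1+\alpha)Y_{XO}+\alpha Y_O-\alpha(1+\alpha)Y_X|\le n^{-1/6}.\tag{7}$$

For $n$ below a constant depending only on $\alpha$, the test stops at once.

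*Theorem 2:* Let $d=2$ and $\alpha>0$. Then $E^U=\Theta_\alpha$ on $\mathcal P$. SSMT is admissible, and at every $(\rho_0,\rho_1)\in\mathcal P$ it attains
$$e_0=\Theta_\alpha(\rho_0,\rho_1),\qquad e_1=\Theta_\alpha(\rho_1,\rho_0).$$
In particular, SSMT is basis-free instance-optimal.

*Theorem 3:* Let $d\ge3$ and $\alpha>0$. There is a nonempty open set $\mathcal O\subset\mathcal P$ such that every admissible family satisfies $e_0^U(P)<E^U(P)$ for almost every $P\in\mathcal O$. In particular, no family is basis-free instance-optimal.

*Remark 1:* For qubits, Theorems 1 and 2 imply that $\Theta_\alpha<D^\flat_\alpha$ almost everywhere.

*Remark 2 (Value of the other training stream):* As $\alpha\to\infty$, $\Theta_\alpha(P)\to D(\rho_1\|\rho_0)$; see Appendix C. When $\rho_1$ is known and there are no training copies of $\rho_0$, the best invariant guarantee is $K(\rho_1\|\rho_0)$, which is strictly smaller for noncommuting states [11].

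*Remark 3 (Scope):* For $d\ge3$ we prove $E^U\le\Theta_\alpha$, but we do not obtain a closed form for $E^U$. We do not treat the error-probability universality constraint of [3].

## V. PROOF OF CONVERSE

We use four lemmas. The first reduces sequential tests to confirming sequences, and is proved in Appendix A.

*Lemma 1:*

(a) For every admissible family, there is a homogeneous, locally Lipschitz, $G$-invariant function $\psi$ with $\psi\le-e_0^G$ on $\mathcal P$ and the following property. Every $Q\in\mathcal Q^\circ$ is confirmed by a $G$-invariant sequence $\Lambda$ with $\varphi_\Lambda\le\psi$ everywhere.

(b) Suppose each $Q\in\mathcal Q$ is confirmed by a sequence $\Lambda^Q$. Then some admissible family has $e_0\ge-\sup_Q\varphi_{\Lambda^Q}$ on $\mathcal P$. It can simultaneously meet the analogous bound on $e_1$ for a second choice of sequences.

(c) The function $R^G(\cdot,P)$ is lower semicontinuous on $\mathcal Q$.

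In particular,
$$\min_{Q\in\mathcal Q}R^G(Q,P)\le E^G(P)\le\inf_{Q\in\mathcal Q^\circ}R^G(Q,P).\tag{8}$$

When $\psi$ is differentiable at $P$, let $\nabla_0,\nabla_1$ be its Hermitian gradients, and put
$$\Xi=(\Xi_0,\Xi_1)=(\rho_0\nabla_0,\rho_1\nabla_1).$$
For classical data, $\Xi$ lists the weighted empirical distributions that dominate the error event. Here it need not be Hermitian. The next lemma shows that the error can be filtered out at this complex point.

*Lemma 2 (Filter):* Suppose that $\varphi_\Lambda$ is finite, $\varphi_\Lambda\le\psi$, and $\psi$ is differentiable at $P$. Let $p$ be real on Hermitian pairs, and let $t\neq p(\Xi)$ be real. There are polynomials $f_n$, tending to one uniformly near $t$, such that $F_n=f_n(Y_n(p))$ is an effect and
$$\varphi_{F\Lambda F}(P)<\psi(P).$$

*Proof:* Call an operator $\ell=Z^{(i)}-\operatorname{Tr}Z\Xi_i$ a *letter*. We claim that for each $\eta>0$ there is $\kappa>0$ such that, uniformly over words of length $1\le L\le\kappa n$,
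$$\big\|\Lambda_n^{1/2}\ell_1\cdots\ell_L(P^n)^{1/2}\big\|_2\le(e\eta)^Le^{n\psi(P)/2+o(n)}.\tag{9}$$

Let $\ell_j$ have matrix $Z_j$ and group $i_j$. Take complex $z_j$ with $|z_j|=1/(\eta n)$, and set $r=L/(\eta n)\le\kappa/\eta$. The ordered product $\prod_je^{nz_j\ell_j}$ is the scalar $\exp(-n\sum_jz_j\operatorname{Tr}Z_j\Xi_{i_j})$ times an operator that acts on each copy in group $i$ as
$$g_i=\prod_{j:i_j=i}e^{z_jZ_j}=I+\sum_{j:i_j=i}z_jZ_j+O(r^2).$$
For small $\kappa$, differentiability gives
$$\psi(g_0\rho_0g_0^\dagger,g_1\rho_1g_1^\dagger)\le\psi(P)+2\operatorname{Re}\sum_jz_j\operatorname{Tr}Z_j\Xi_{i_j}+2\eta r.$$
The linear term cancels the scalar. By (2),
$$\Big\|\Lambda_n^{1/2}\prod_je^{nz_j\ell_j}(P^n)^{1/2}\Big\|_2\le e^{n\psi(P)/2+L+o(n)}.$$
The coefficient of $z_1\cdots z_L$ in the product is $n^L\ell_1\cdots\ell_L$. Cauchy's estimate now gives (9).

Let $y=p(\Xi)$. Fix a compact interval whose interior contains $t$ and the spectra of all $Y_n(p)$. On it, approximate $0.9/\max\{|x-y|,|t-y|\}$ closely by a real polynomial $b(x)$. Then $a(x)=(x-y)(x-\bar y)b(x)^2$ takes values in $[0,1]$ on the interval, and satisfies $a(t)>\frac12$ and $a(y)=0$. Define
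$$f_n=\sum_{j\ge k/2}\binom kja^j(1-a)^{k-j},$$
where $k\to\infty$ is chosen below. By the law of large numbers, $f_n\to1$ uniformly near $t$. Also $0\le f_n\le1$ on the interval.

Since $a(y)=0$, the operator $a(Y_n(p))$ is a fixed noncommutative polynomial in the letters with no constant term. Let its degree be at most $\nu\ge1$, and let its coefficients have total absolute value $c$. Then $F_n$ is a combination of words with lengths in $[k/2,\nu k]$, whose coefficients have total absolute value at most $(1+2c)^k$.

Choose $\eta$ with $(1+2c)\sqrt{e\eta}\le e^{-1}$, and let $k=\lfloor\kappa n/\nu\rfloor$. By (9),
$$\operatorname{Tr}F_n\Lambda_nF_nP^n\le e^{n\psi(P)-2k+o(n)}.\qquad\blacksquare$$

Suppose in addition that $\Lambda$ is $G$-invariant and confirms $Q$, and that $-\psi(P)\ge R^G(Q,P)$. Then
$$p(\Xi)=p(\Sigma)\quad\text{for every }G\text{-invariant polynomial }p.\tag{10}$$
To see this, it is enough to consider $p$ real on Hermitian pairs. If equality failed, we could apply Lemma 2 with $t=p(\Sigma)$. By (4), the invariant sequence $F\Lambda F$ would still confirm $Q$, and its exponent would exceed $R^G(Q,P)$.

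*Lemma 3:* For every triple $Q$ and every Hermitian $H$,
$$R^U(Q,P)\le B(Q,H):=\Delta\big(Q\,\|\,(e^{L_0},e^{L_1})\big).$$

*Proof:* Let $\Lambda$ be $U$-invariant and confirm $Q$. Then $\Lambda_n$ commutes with the sum $H_n$ of $H$ over all copies. Let $\Gamma_n$ be the spectral projector of $H_n$ onto $[n\operatorname{Tr}MH-n^{2/3},\infty)$, and put $P_H=(\rho_{0,H},\rho_{1,H})$. Then
$$\operatorname{Tr}\Lambda_nP^n=\operatorname{Tr}\Lambda_ne^{H_n}P_H^n\ge e^{n\operatorname{Tr}MH-n^{2/3}}\operatorname{Tr}\Lambda_n\Gamma_nP_H^n.$$
The effects $\Lambda_n\Gamma_n$ confirm $Q$. By (3),
$$-\varphi_\Lambda(P)\le\Delta(Q\|P_H)-\operatorname{Tr}MH=B(Q,H).\qquad\blacksquare$$

By the Gibbs variational principle, $\min_{Q\in\mathcal Q}B(Q,H)$ is the expression in braces in (1). Its unique minimizer satisfies, up to additive multiples of $I$,
$$\log\omega=L_0,\qquad(1+\alpha)\log\sigma=L_0+\alpha L_1.\tag{11}$$

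*Lemma 4:* Let $Q\in\mathcal Q^\circ$ be irreducible. Let $\Lambda$ and $\psi$ be $U$-invariant, with $\psi$ differentiable at $P$. Assume that (10) holds for $G=U$, and that
$$\varphi_\Lambda\le\psi,\qquad\varphi_\Lambda(P)=\psi(P),\qquad\varphi_\Lambda(\bar\sigma,\sigma)\le-\chi(Q).$$
Then, after a unitary rotation of $Q$, there is a Hermitian $H$ with
$$[\rho_{0,H},\Sigma_0]=[\rho_{1,H},\Sigma_1]=[H,M]=0,\qquad B(Q,H)\le-\psi(P).$$

*Proof:* Every word in $\Xi_0,\Xi_1$ has the same trace as the corresponding word in $\Sigma_0,\Sigma_1$. Complex representations with equal characters have isomorphic semisimplifications [18]. Since $\Sigma$ is irreducible, $\Xi_i=g\Sigma_ig^{-1}$ for some invertible $g$. Write $g=e^{H/2}u$ with $u$ unitary, and absorb $u$ into $Q$.

The matrix $e^{H/2}\nabla_ie^{H/2}=\rho_{i,H}^{-1}\Sigma_i$ is Hermitian, so $\rho_{i,H}$ commutes with $\Sigma_i$. Invariance of $\psi$ gives $\sum_i[\rho_i,\nabla_i]=0$. Thus $\Xi_0+\Xi_1=e^{H/2}Me^{-H/2}$ is Hermitian, and $[H,M]=0$.

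Put $(\bar\sigma_0,\bar\sigma_1)=(\bar\sigma,\sigma)$. For real $x$, consider the pair $P(x)$ with components
$$e^{xH/2}\rho_{i,H}^{\,x}\,\bar\sigma_i^{\,1-x}e^{xH/2}.$$
It satisfies $P(0)=(\bar\sigma,\sigma)$ and $P(1)=P$. Since $\Lambda_n$ commutes with $H_n$, spectral decomposition writes $\operatorname{Tr}\Lambda_nP(x)^n$ as a nonnegative combination of exponentials in $x$. Hence $c(x)=\varphi_\Lambda(P(x))$ is convex.

The function $c$ lies below $\psi(P(x))$ and touches it at $x=1$. Its subgradient there is therefore
$$\frac{d}{dx}\psi(P(x))\Big|_{x=1}=\operatorname{Tr}MH+\sum_i\operatorname{Tr}\Sigma_i(\log\rho_{i,H}-\log\bar\sigma_i)=\chi(Q)-B(Q,H).$$
Convexity gives $-\chi(Q)\ge c(0)\ge\psi(P)-\chi(Q)+B(Q,H)$. $\blacksquare$

### A. Under Unrestricted Guarantees

Let $\sigma\propto\exp\frac{\log\rho_0+\alpha\log\rho_1}{1+\alpha}$ and $Q=(\sigma,\rho_0,\sigma)$. Since $\rho_0\ne\rho_1$, this triple belongs to $\mathcal Q^\circ$. By (3) and (8),
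$$E^1(P)\le R^1(Q,P)=D^\flat_\alpha(P).$$

Fix an admissible family, and take $\psi$ from Lemma 1(a) with $G=1$. Suppose that $e_0(P)=D^\flat_\alpha(P)$ and that $\psi$ is differentiable at $P$. Then (10) holds for all polynomials, so $\rho_1\nabla_1=\alpha\sigma$.

Since $\nabla_1$ is Hermitian, $\sigma$ commutes with $\rho_1$. The formula for $\sigma$ then shows that $\rho_0$ commutes with $\rho_1$. Commuting pairs form a null set, and $\psi$ is differentiable almost everywhere by Rademacher's theorem. This proves the converse parts of Theorem 1.

### B. Under Basis-Free Guarantees

By (8), Lemma 3 and the density of $\mathcal Q^\circ$, in every dimension
$$E^U(P)\le\inf_H\min_{Q\in\mathcal Q}B(Q,H)=\Theta_\alpha(P).\tag{12}$$
This proves the converse part of Theorem 2.

### C. Impossibility in Dimension at Least Three

Let $v$ be a traceless real diagonal matrix with distinct entries $v_1,\dots,v_d$. Let $J$ be the adjacency matrix of the path on $d$ vertices. Both have simple spectrum, and the pair is irreducible. Therefore $\{v\}'+\{J\}'$ has the basis
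$$I,\ v,\dots,v^{d-1},\ J,\dots,J^{d-1}.\tag{13}$$
For $d\ge3$,
$$vJ+Jv\notin\{v\}'+\{J\}'.\tag{14}$$
Indeed, $vJ+Jv$ is tridiagonal, with off-diagonal entries $v_j+v_{j+1}$. A tridiagonal polynomial in $J$ of degree less than $d$ has degree at most one. Membership would thus force $v_1+v_2=v_2+v_3$, which is false.

Define traceless $q_0,q_1$ by $J=(1+\alpha)v+\alpha q_0$ and $(1+\alpha)v=q_0+\alpha q_1$. They are distinct, since $J$ is not a multiple of $v$.

Call $P$ *exceptional* if some admissible family has $e_0^U(P)=E^U(P)$ and its function $\psi$ from Lemma 1(a) is differentiable at $P$. We show that there is no sequence of exceptional pairs
$$P=(I/d+\epsilon q_0',\ I/d+\epsilon q_1'),\qquad\epsilon\downarrow0,\quad q_i'\to q_i.$$
It follows that the pairs with $\epsilon$ small and $q_i'$ close to $q_i$ form an open set with no exceptional pair. Rademacher's theorem then gives Theorem 3. Suppose that such a sequence exists.

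*1) Locating the minimizer.* Let $Q=(\sigma,\omega,\sigma)$ minimize $R^U(\cdot,P)$ over $\mathcal Q$. By (6), (8) and (12), we can rotate $Q$ so that
$$\Delta_K(Q\|P)\le D^\flat_\alpha(P)\le\frac{d\epsilon^2}{2}\cdot\frac{\alpha}{1+\alpha}\|q_0'-q_1'\|_2^2+O(\epsilon^3).$$
The last inequality evaluates Definition 4 at $(\rho_0+\alpha\rho_1)/(1+\alpha)$.

In the formula for $K$, we have $b_k\le\rho_{kk}$. Pinsker's inequality therefore gives $\sigma=I/d+\epsilon v'$ and $\omega=I/d+\epsilon w$, with $v',w$ bounded. For states within $O(\epsilon)$ of $I/d$,
$$b_k=\rho_{kk}-d\sum_{j<k}|\rho_{jk}|^2+O(\epsilon^3),\qquad K(\sigma\|\rho)=\tfrac d2\|\sigma-\rho\|_2^2+O(\epsilon^3).$$
Consequently,
$$\|v'-q_0'\|_2^2+\alpha\|w-q_0'\|_2^2+\alpha\|v'-q_1'\|_2^2\le\tfrac{\alpha}{1+\alpha}\|q_0'-q_1'\|_2^2+O(\epsilon).$$
Completing the square gives $v'\to v$ and $w\to q_0$. Thus $J'=(1+\alpha)v'+\alpha w$ tends to $J$. Eventually, $Q$ lies in $\mathcal Q^\circ$ and is irreducible.

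*2) An algebraic constraint.* Take the sequence $\Lambda$ that Lemma 1(a) provides for $Q$, and replace it by $\Pi\Lambda\Pi$. It remains invariant and still confirms $Q$. Since $\Pi_n$ commutes with every $P'^n$, we still have $\varphi_\Lambda\le\psi$. By (5), $\varphi_\Lambda(\bar\sigma,\sigma)\le-\chi(Q)$. Moreover,
$$R^U(Q,P)\le E^U(P)\le-\psi(P)\le-\varphi_\Lambda(P)\le R^U(Q,P).$$
All these quantities are equal, so (10) and Lemma 4 apply.

After rotating $Q$, we obtain $H$ with $B(Q,H)\le E^U(P)$. By (12), $Q$ minimizes $B(\cdot,H)$. Equation (11) now gives, up to a multiple of $I$,
$$\log\omega+\alpha H=(1+\alpha)\log\sigma-\alpha\log\rho_{1,H}.$$
The right side commutes with $\sigma$, and $H$ commutes with $M$. Hence
$$\log\omega\in\{\sigma\}'+\{M\}'.\tag{15}$$
This property is unaffected by rotations, so it also holds for the triple in step 1.

*3) The contradiction.* The subspace in (15) is $\{v'\}'+\{J'\}'$, and it contains $I$ and $w$. Since
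$$\log\omega=-(\log d)I+d\epsilon w-\tfrac12d^2\epsilon^2w^2+O(\epsilon^3),$$
it also contains a matrix $w^2+O(\epsilon)$. The matrices $v',J'$ eventually have simple spectrum, and the basis (13) varies continuously. In the limit, $q_0^2\in\{v\}'+\{J\}'$. Substituting $\alpha q_0=J-(1+\alpha)v$ contradicts (14). $\blacksquare$

For qubits, $\log\omega$ is an affine function of $\omega$, so (15) always holds. This is why the obstruction begins in dimension three.

## APPENDIX

### A. Proof of Lemma 1

Part (a) uses a blowing-up argument in the spirit of [19], with a Chebyshev approximation as in [20]. Related strong converses for composite hypotheses appear in [21]. Part (b) uses the guess-and-confirm structure of [22].

*1) Part (a).* For a pair of full-rank states, let $p_n(P)$ be the Haar average, over its $G$-orbit, of $\mathbb P_0\{\delta=1,\tau\le2n\}$. Put $\psi=\limsup\frac1n\log p_n$, and extend $\psi$ homogeneously. The argument preceding (2) shows that $\psi\le-e_0^G$ on $\mathcal P$, and that $\psi$ is locally Lipschitz if it is finite. Finiteness will follow from $\varphi_\Lambda\le\psi$.

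Fix $Q\in\mathcal Q^\circ$. Let $\beta_n$ be the error probability averaged over its orbit. By dominated convergence, $\beta_n\to0$. Set $\gamma_n=2\beta_n+2/n$, and let $A_n$ be the $G$-average of the effect of the event $\{\delta=1,\tau\le(1+\gamma_n)n\}$.

For large $n$, Markov's inequality shows that $A_n$ accepts $Q$ with probability
$$c_n\ge\frac{\gamma_n}{1+\gamma_n}-\beta_n\ge\frac1n.$$
It accepts each $P$ with probability at most $p_n(P)$.

Let $N=\Theta(n)$ be the number of copies on which $A_n$ acts, and let $k=\lceil n^{2/3}\rceil$. Define
$$W_n=\sum_{|\mathcal S|\le k}(\operatorname{Tr}_{\mathcal S}A_n)\otimes I_{\mathcal S},\qquad A_n'=\mathbb 1\{W_n\ge e^{-n^{3/4}}\},$$
where $\mathcal S$ ranges over sets of copies. These operators are $G$-invariant. If $\rho_0,\rho_1\ge\lambda I$, then $A_n'$ accepts $P$ with probability at most
$$e^{n^{3/4}}(N+1)^k\lambda^{-k}p_n(P)=e^{o(n)}p_n(P).$$

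We next show that $A_n'$ accepts $Q$ with probability tending to one. Let $\xi=\bigotimes_s\xi_s$ be a product purification of the copies under $Q$. Put $\pi_s=I-|\xi_s\rangle\langle\xi_s|$ and $\hat N=\sum_s\pi_s$.

Rescaling the degree-$k$ Chebyshev polynomial to $[1,N]$ gives a polynomial $h$ with $h(0)=1$ and $|h|\le\eta_n:=2e^{-k/\sqrt N}$ on that interval. Hence
$$\|c_n\xi-h(\hat N)A_n\xi\|\le\eta_n.$$
Newton's interpolation formula gives $h(\hat N)=\sum_{|\mathcal S|\le k}h_{|\mathcal S|}\prod_{s\in\mathcal S}\pi_s$. Here $h_j$ is the $j$th forward difference of $h$ at zero, so $|h_j|\le2^j$ for large $n$.

Each product of projectors is a sum of $d^{2|\mathcal S|}$ terms $e_{ab}\otimes C_{ab}$, where $e_{ab}$ is a matrix unit on the copies in $\mathcal S$ and $C_{ab}$ is a contraction on their purifying systems. Since $e_{ab}A_n^2e_{ab}^\dagger\le W_n$, we have $\|(I-A_n')e_{ab}A_n\|\le e^{-n^{3/4}/2}$. Therefore
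$$c_n\|(I-A_n')\xi\|\le\eta_n+\big(2d^2(N+1)\big)^ke^{-n^{3/4}/2}=o(1/n).$$

Finally, given $m$ time slots, use $A_n'$ with the largest $n$ that fits, and discard the remaining copies. Then $n/m\to1$. The resulting sequence confirms $Q$ and satisfies $\varphi_\Lambda\le\psi$.

*2) Part (c).* Let $\Lambda$ confirm $Q$. Fix a compact set $\mathcal K$ of pairs of full-rank states, and let $\epsilon,\eta>0$. For large $m$,
$$\operatorname{Tr}\Lambda_mQ^m>1-\eta,\qquad\operatorname{Tr}\Lambda_mP^m\le e^{m(\varphi_\Lambda(P)+\eta)}\quad\text{on }\mathcal K.$$
The first inequality persists on an open neighborhood $\mathcal U$ of $Q$ among all triples of states.

Split $n$ slots into $b=\lfloor n/(m+\lceil2/\alpha\rceil)\rfloor$ blocks. Apply $\Lambda_m$ to each block, and accept if at least $(1-2\eta)b$ blocks accept. By Hoeffding's inequality, rejection is exponentially unlikely, uniformly on $\mathcal U$. On $\mathcal K$, the acceptance probability is at most
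$$2^b(\operatorname{Tr}\Lambda_mP^m)^{(1-2\eta)b}\le e^{n(\varphi_\Lambda(P)+\epsilon)},$$
provided that $\eta$ is small, then $m$ is large, and then $n$ is large. The construction preserves $G$-invariance, which proves (c).

*3) Part (b).* Fix an integer $k\ge d$. Apply the block construction with $\epsilon=1/k$ and $\mathcal K=\{P:\rho_0,\rho_1\ge I/k\}$. Finitely many of the resulting neighborhoods cover $\mathcal Q$. There is $\kappa>0$ such that every triple within $\kappa$ of $\mathcal Q$ has its $\kappa$-ball inside one of them. Make the corresponding choices for decision 0, with the labels exchanged.

Run independent rounds of $n-1$ slots. In each round, estimate the three states by single-copy tomography during the first $\lceil\sqrt n\rceil$ slots. Choose as candidate the class whose estimate is nearer to that of the testing stream. Select a neighborhood for this candidate that contains the $\kappa$-ball about the estimate, if there is one. Run its block test on the remaining slots, and stop if it accepts.

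Uniformly over $\mathcal P$, all three estimates are accurate to $\kappa/4$, except with probability $e^{-\Omega(\sqrt n)}$. When they are accurate, a suitable neighborhood exists and contains the true triple. For $n\ge n_k$, a round therefore stops with probability at least $1-1/n$, so
$$\mathbb E_\theta[\tau]\le\frac{n-1}{1-1/n}=n.$$

On $\mathcal K$, the type-I error is at most $2\exp\{n'(\sup_Q\varphi_{\Lambda^Q}(P)+1/k)\}$, where $n'=n-O(\sqrt n)$. The type-II error obeys the analogous bound. Each error is also at most twice the probability of a wrong candidate, which tends to zero at every $P\in\mathcal P$.

Take $n_k$ increasing, and use the $k$th design for $n_k\le n<n_{k+1}$. For smaller $n$, stop at once. This proves (b). $\blacksquare$

### B. Achievability

*1) Theorem 1.* Fix $P$. For each $Q\in\mathcal Q$, the quantum Stein lemma supplies a confirming sequence whose exponent at $P$ is $\Delta(Q\|P)\ge D^\flat_\alpha(P)$. Do the same with the labels exchanged, and apply Lemma 1(b). $\blacksquare$

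*2) Admissibility of SSMT.* Suppose that the testing and candidate states have the same Bloch vector $x$, and that the other state has Bloch vector $y$. The five observables then concentrate at
$$\big(|x|^2,\ \alpha^2|y|^2,\ \alpha^2|x|^2,\ |x+\alpha y|^2,\ |(1+\alpha)x+\alpha y|^2\big).\tag{16}$$
The left side of (7) vanishes at this point.

The preliminary estimates are accurate to $n^{-1/5}$, except with probability $e^{-\Omega(n^{1/10})}$. When they are accurate, the candidate's Bloch vector is within $4n^{-1/5}$ of the testing one, even if the candidate is wrong. By (4), all five observables lie within $n^{-1/5}$ of their typical values, except with probability $O(n^{-6/5})$.

For large $n$, a round thus stops with probability at least $1-1/n$, uniformly over $\mathcal P$. As in Appendix A, this gives $\mathbb E_\theta[\tau]\le n$ and vanishing errors. It also bounds the type-I error by twice the probability, under $P^m$, that (7) holds with candidate 1.

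*3) Probabilities of spin outcomes.* We use the angular momentum decomposition that also underlies the Bayesian analysis in [8]. Consider a nonzero joint eigenspace of the five observables. Let $j_A,j_B,j_C$ be the spins of $X\cup T_0$, of $T_1$, and of all copies, respectively.

Its probability under $P^m$ is the product of three factors:

- the multiplicities of the spins of $X$, $T_0$ and $T_1$;
- the number $(\det\rho_0)^{(m+N_m)/2-j_A}(\det\rho_1)^{N_m/2-j_B}$;
- the trace of $\operatorname{Sym}^{2j_A}(\rho_0)\otimes\operatorname{Sym}^{2j_B}(\rho_1)$ against the spin-$j_C$ projector.

By Stirling's formula, the normalized logarithms of the first two factors are continuous functions of the normalized spins, up to a uniform $o(1)$.

The third factor is $(2j_C+1)\|(\rho_0^{1/2},\rho_1^{1/2},I)\cdot\iota\|^2/\|\iota\|^2$, where $\iota$ spans the invariant vectors in the product of the three spin representations. As a polynomial in $z_1,z_2,z_3\in\mathbb C^2$,
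$$\iota=\det(z_1,z_2)^{j_A+j_B-j_C}\det(z_1,z_3)^{j_A+j_C-j_B}\det(z_2,z_3)^{j_B+j_C-j_A}.$$
The norm is the $L^2$ norm on three unit spheres. It agrees with the supremum norm up to a factor polynomial in $m$.

The logarithm of either supremum norm is a supremum of linear functions of the three exponents, taken over points where no determinant vanishes. It is finite, positively homogeneous, convex and lower semicontinuous on the closed orthant. A finite convex function on a polyhedron is also upper semicontinuous, so it is continuous.

Thus an outcome $s$ of the five observables has probability
$$\exp\{m\,c_P(s)+o(m)\},\tag{17}$$
uniformly in $s$, for a continuous function $c_P$.

*4) Error exponents of SSMT.* For $Q\in\mathcal Q$, let $s(Q)$ be the point (16). Every limit of outcomes accepted by (7) has this form. Indeed, the triangle inequalities for the spins of $X$, $O$ and $X\cup O$ provide Bloch vectors $x,y$, and (7) determines the other two coordinates. There are polynomially many outcomes, so
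$$e_0(P)\ge-\max_{Q\in\mathcal Q}c_P(s(Q)).\tag{18}$$

Fix an irreducible $Q\in\mathcal Q^\circ$. Let $\Lambda_m$ project onto outcomes within $m^{-1/6}$ of $s(Q)$. This sequence is $U$-invariant and confirms $Q$. By (17), $\varphi_\Lambda(P)=c_P(s(Q))$. Spins determine Young diagrams, so the bound (5) also holds for $\Lambda$.

Take $\psi=\varphi_\Lambda$, and let $P$ be a point of differentiability. Consider the five polynomials
$$\operatorname{Tr}A_0,\quad\operatorname{Tr}A_1,\quad\operatorname{Tr}A_0^2,\quad\operatorname{Tr}A_1^2,\quad\operatorname{Tr}(A_0+A_1)^2.$$
For each such $p$, the observable $Y_m(p)$ is a function of the measured spins, and it equals $p(\Sigma)+o(1)$ on the range of $\Lambda_m$.

If $p(\Xi)\neq p(\Sigma)$, apply Lemma 2 with $t=p(\Sigma)$. The filter then satisfies $F_m\Lambda_mF_m\ge\Lambda_m/4$ for large $m$, which contradicts the strict improvement in that lemma. So the five polynomials agree at $\Xi$ and $\Sigma$. They generate the conjugation invariants of a pair of $2\times2$ matrices [18], and hence (10) holds.

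Lemma 4 now gives
$$-c_P(s(Q))\ge\Theta_\alpha(P).$$
We have shown this for almost every $P$. Both sides are continuous in $P$, so it holds for every $P$. Irreducible triples in $\mathcal Q^\circ$ are dense in $\mathcal Q$, so it also holds for every $Q\in\mathcal Q$.

By (18), $e_0\ge\Theta_\alpha$. The law of $(\tau,\delta)$ is invariant under rotations, so (12) gives equality. Exchanging the labels gives $e_1$. $\blacksquare$

### C. Proof of the Limit in Remark 2

We have $\Theta_\alpha\le D^\flat_\alpha\le D(\rho_1\|\rho_0)$. Let $\alpha_k\to\infty$. Choose $H_k$ and $Q_k=(\sigma_k,\omega_k,\sigma_k)$ such that, with $L_i=L_i(H_k)$,
$$D(\sigma_k\|e^{L_0})+\alpha_kD(\omega_k\|e^{L_0})+\alpha_kD(\sigma_k\|e^{L_1})\le\Theta_{\alpha_k}(P)+1/k.$$
The Golden–Thompson inequality gives $\operatorname{Tr}e^{L_i}\le1$, so all three terms are nonnegative.

The matrices $L_i$ are bounded. Pass to a subsequence on which $e^{L_i}\to\gamma_i>0$. The last two divergences tend to zero, so $\omega_k\to\gamma_0$ and $\sigma_k\to\gamma_1$. In particular, both limits are states, and the first term tends to $D(\gamma_1\|\gamma_0)$.

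Now apply (6) and Lemma 3, with training ratio one, to the triple $(\gamma_0,\gamma_0,\gamma_1)$ and the matrices $H_k$. The upper bound tends to zero, so $(\gamma_0,\gamma_1)$ is a unitary rotation of $P$. Hence $D(\gamma_1\|\gamma_0)=D(\rho_1\|\rho_0)$. Since the sequence $\alpha_k$ was arbitrary, $\Theta_\alpha(P)\to D(\rho_1\|\rho_0)$. $\blacksquare$
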